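\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Undecidability of regularity]{Undecidability of regularity in Hahn's quantum variational calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 49N60; Secondary 39A13, 03D35}

\keywords{$q$-differences, Hahn's calculus, regularity of minimizers, null Lagrangians, halting problem}

\begin{abstract}
We consider Hahn's variational problems of any order, on an interval containing the fixed point, with an analytic Lagrangian that is quadratically coercive and satisfies the strict Legendre condition. We give a necessary and sufficient condition for all finite-action minimizers to be restrictions of smooth functions. For polynomial Lagrangians and algebraic data, deciding this property is equivalent to the halting problem. In every order it is undecidable already for one fixed scalar problem in which only the boundary values at one end vary.
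\end{abstract}

\maketitle

\section{Introduction}

A variational principle written with difference quotients makes sense for trajectories that have no derivative. This is one of the reasons for studying quantum versions of the calculus of variations \cite{Bang,MT}. It is then natural to ask when the optimal trajectory turns out to be smooth after all.

We work with the operator of Hahn \cite{Hahn},
\[
D_{q,\omega}[f](t)=\frac{f(qt+\omega)-f(t)}{(q-1)t+\omega},\qquad 0<q<1,\quad \omega>0 .
\]
Optimality conditions for first-order problems were obtained in \cite{MM,MT}. Brito da Cruz, Martins and Torres \cite{BMT} proved the Euler--Lagrange equation for problems of arbitrary order $r$. They close with an example of a discontinuous minimizer, and ask for conditions on the data that guarantee regularity in advance. This question is the subject of the present paper.

The functional involves only the values of $y$ on a countable lattice, which accumulates at the fixed point $\omega_0=\omega/(1-q)$. We therefore call $y$ \emph{regular} if it agrees on the lattice with a $C^\infty$ function that is analytic near $\omega_0$. We assume that the interval contains $\omega_0$, and that the Lagrangian $L(t,u_0,\ldots,u_r)$ is analytic, with $L\ge u_r^2$ and $\partial^2L/\partial u_r^2>0$. Minimizers then exist among the lattice functions of finite action, and we prove the following.
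\begin{enumerate}
\item[(A)] All these minimizers are regular if and only if at least one of a sequence of finite-dimensional inequalities holds (Theorem~\ref{thm:crit}). For polynomial $L$ and algebraic data, each inequality can be tested by an algorithm.
\item[(B)] No algorithm decides whether the minimizers are regular. Given algebraic $q$ and $\omega$, an order $r\ge1$ and a recursively enumerable set $K$, there are one polynomial Lagrangian on $[\omega_0,\omega_0+1]$ and a computable sequence of boundary values with this property: the minimizers of the $j$th problem are all regular if $j\in K$, and none is regular if $j\notin K$ (Theorem~\ref{thm:main}).
\end{enumerate}
In (B), the problem exactly as posed in \cite{BMT} has a solution if and only if $j\in K$, and there is no Lavrentiev gap. Thus, for polynomial problems of this class, regularity can always be certified from the data when it holds, but every decidable sufficient condition misses some regular problems.

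In the classical calculus of variations, singular minimizers of strictly convex polynomial problems were found by Ball and Mizel \cite{BM}. Sufficient conditions for regularity and restrictions on the singular set are given in \cite{CV85,CV86} for the first order, and in \cite{CV90,ST} for higher orders. The proof of (A) rests on a quantum counterpart of regularity in the small \cite{CVsmall}. Undecidability is familiar for dynamical systems \cite{Bell,Moore}, but we know of no published result like (B) for the regularity of minimizers.

The reason behind (B) has no classical analogue. A classical null Lagrangian is affine in the highest derivative, whereas a quantum one can be strictly convex in it. Near $\omega_0$ such a term can hide an essentially arbitrary cost behind the Legendre condition. Convexification by a telescoping term was used by Boldrin and Montrucchio \cite{BoM} to realize arbitrary dynamics in discounted growth models. Here it has to be done inside a polynomial that stays uniformly convex up to $\omega_0$. The hidden cost makes the minimizer iterate one of Conway's maps \cite{Conway}, the iterates being indices of lattice points.

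Section~\ref{sec:prelim} fixes the notation and collects some elementary estimates. Section~\ref{sec:mr} contains the results: existence and analyticity in \S\ref{sub:ex}, the criterion (A) in \S\ref{sub:crit}, the construction of Lagrangians in \S\ref{sub:null}, the proof of (B) in \S\ref{sub:und}, and an illustration in \S\ref{sub:example}.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $a<b$ and $a\le\omega_0\le b$. The translation $t\mapsto t-\omega_0$ turns $\sigma(t)=qt+\omega$ into $\sigma(t)=qt$. In definitions and proofs we use the translated variable, so that $\omega_0=0$ and Hahn's operator is
\[
Df(t)=\frac{f(t)-f(qt)}{(1-q)t}\quad(t\ne0),\qquad Df(0)=f'(0).
\]
With $f^\sigma=f\circ\sigma$ one has
\begin{equation}\label{eq:rules}
D[f^\sigma]=q\,(Df)^\sigma,\qquad D[fg]=f\,Dg+g^\sigma Df .
\end{equation}

For $t\neq0$ let $[t]=\{q^kt:k\in\mathbb N_0\}$. Put $E=\{a,b\}\setminus\{0\}$ and $\Lambda=\bigcup_{e\in E}[e]$. For $S\subseteq\Lambda$ we write
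\[
\int_Sf=\sum_{t\in S}(1-q)|t|f(t),\qquad Jf(t)=(1-q)t\sum_{k\ge0}q^kf(q^kt).
\]
The $q,\omega$-integral from $a$ to $b$ is $\int_\Lambda$ (see \cite{AHA,BMT}). We have $DJf=f$, and $f=f(0)+JDf$ if $f$ is continuous at $0$ and $Df$ is bounded.

Let $\mathcal Y^r$ be the space of functions on $[a,b]$ such that $D^iy$, $0\le i\le r$, are bounded and continuous at $0$. The problem of \cite{BMT} is
\begin{equation}\label{P}\tag{P}
\begin{gathered}
\mathcal L[y]=\int_\Lambda L\bigl(t,y^{\sigma^r},D[y^{\sigma^{r-1}}],\ldots,D^ry\bigr)\longrightarrow\min,\qquad y\in\mathcal Y^r,\\
D^iy(a)=\alpha_i,\qquad D^iy(b)=\beta_i\qquad(0\le i<r).
\end{gathered}
\end{equation}
At an end $e\in E$ the boundary conditions amount to prescribing $y(e),\ldots,y(q^{r-1}e)$. We write $L_i=\partial L/\partial u_i$ and assume:
\begin{enumerate}
\item[(H1)] $L$ is real analytic in a neighborhood of $[a,b]\times\mathbb R^{r+1}$;
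\item[(H2)] $L\ge u_r^2$ and $\partial^2L/\partial u_r^2>0$ on $[a,b]\times\mathbb R^{r+1}$.
\end{enumerate}

As in the classical theory, existence requires a larger space. Let $\mathcal X^r$ consist of the functions on $\Lambda$ of the form
\[
y=\pi+J^rv,\qquad \pi=\pi_y\text{ a polynomial of degree}<r,\qquad \int_\Lambda v^2<\infty .
\]
Then $v=D^ry$, and we put $D^iy(0)=D^i\pi(0)=\lim_{t\to0}D^iy(t)$ for $i<r$. Functions of $\mathcal Y^r$ restrict to elements of $\mathcal X^r$. The integrand in \eqref{P} is $L(t,U[v],v)$, where $U[v]$ has the components
\begin{equation}\label{eq:U}
u_i(t)=q^{i(r-i)}\bigl(D^i\pi+J^{r-i}v\bigr)(q^{r-i}t),\qquad 0\le i<r .
\end{equation}

\begin{definition}
A function $y\in\mathcal X^r$ is \emph{admissible} if it satisfies the boundary conditions of \eqref{P}. It is a \emph{lattice minimizer} if it minimizes $\mathcal L$ among admissible functions. It is \emph{regular} if it is the restriction of a $C^\infty$ function on $[a,b]$ that is analytic near $0$.
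\end{definition}

\begin{remark}
A solution of \eqref{P} can be changed at a point outside $\Lambda\cup\{0\}$ without changing $\mathcal L$. Hence regularity can only refer to its values on $\Lambda$. The smooth extension of a regular function lies in $\mathcal Y^r$, so a regular lattice minimizer gives a solution of \eqref{P}.
\end{remark}

We measure the size of $y\in\mathcal X^r$ at the scale $t\in\Lambda$ by
\[
\rho(y,t)=|t|^{-r}\max_{0\le j<r}|(y-\pi_y)(q^jt)| .
\]

\begin{lemma}\label{lem:basic}
Let $t\in\Lambda$.
\begin{enumerate}
\item $|J^iv(t)|\le|t|^{i-1}\int_{[t]}|v|$ for $i\ge1$. In particular, $\rho(y,t)\le\sup_{[t]}|D^ry|$ and $|t|\rho(y,t)^2\le\int_{[t]}(D^ry)^2$.
\item Given $d_0,\ldots,d_{r-1}$, there is a function $w$ on $[t]$, vanishing beyond the first $r$ points, with $J^rw(q^jt)=d_j$ for $j<r$ and $|w|\le C_0|t|^{-r}\max_j|d_j|$. Here $C_0=C_0(q,r)$.
\item A sequence of admissible functions with $\int_\Lambda(D^ry)^2$ bounded has bounded $\pi_y$. Along a subsequence, $y$ and $\pi_y$ converge pointwise to an admissible function and its polynomial part.
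\end{enumerate}
\end{lemma}

\begin{proof}
Item (1) follows from $|Jf(t)|\le|t|\sup_{[t]}|f|$ and the Cauchy--Schwarz inequality. For (2), take $w=D^r\eta$, where $\eta(q^jt)$ is $d_j$ for $j<r$ and $0$ for $j\ge r$. In (3), the polynomials $\pi_y=y-J^rv$ are bounded at $r$ points by the boundary conditions. Pass to a subsequence along which $\pi_y$ and $v$ converge pointwise. The $L^2$ bound makes $v$ converge in $L^1$, and (1) applies.
\end{proof}

\section{Main Results}
\label{sec:mr}

\subsection{Existence and analyticity}
\label{sub:ex}

\begin{theorem}\label{thm:an}
Under (H1)--(H2), lattice minimizers exist. Every lattice minimizer with $D^ry$ bounded is regular, and so is the restriction to $\Lambda$ of every solution of \eqref{P}.
\end{theorem}

\begin{proof}
There are admissible functions that equal a polynomial outside a finite set, and they have finite action. Existence follows from Lemma~\ref{lem:basic}(3) and Fatou's lemma.

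Let $y$ be as in the second assertion and $v=D^ry$. The functions $f_i=L_i(t,U[v],v)$ are bounded. Call $\eta\in\mathcal X^r$ a variation if it has zero boundary data and $D^r\eta$ has finite support. Variations are regular, so in both cases
\[
\int_\Lambda\sum_{i=0}^rf_i\,D^i[\eta^{\sigma^{r-i}}]=0 .
\]
For $i<r$ the function $D^i[\eta^{\sigma^{r-i-1}}]$ vanishes on $E$, and for bounded $f$ the function $Jf$ tends to zero at $0$. Hence \eqref{eq:rules} gives
\[
\int_\Lambda f\,D^i[\eta^{\sigma^{r-i}}]=-q^i\int_\Lambda Jf\cdot D^{i+1}[\eta^{\sigma^{r-i-1}}].
\]
It follows that $\int_\Lambda F\,D^r\eta=0$ for all variations, where
\[
F=f_r+\sum_{i<r}c_iJ^{r-i}f_i,\qquad c_i=\prod_{l=i}^{r-1}(-q^l).
\]

Given a finitely supported $w$, we can choose $\pi$ so that $\pi+J^rw$ has zero data at $a$. The data at $b$ then impose $r$ linear conditions on $w$. So the functions on $\Lambda$ orthogonal to all $D^r\eta$ form a space of dimension at most $r$. By $r$ integrations by parts, this space contains the polynomials of degree less than $r$. Thus $F$ is such a polynomial.

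In particular $f_r(t)\to F(0)$ as $t\to0$. Since $U[v]$ has a limit $\bar u$ and $L_r$ is strictly increasing in $u_r$, the bounded function $v$ has a limit $\bar v$. By the implicit function theorem, the equation $L_r(t,u,v)=p$ has a holomorphic solution $v=\Psi(t,u,p)$ near $(0,\bar u,F(0))$. For small $t\in\Lambda$,
\[
v=\Psi\Bigl(t,\;U[v],\;F-\sum_{i<r}c_iJ^{r-i}\bigl[L_i(\cdot,U[v],v)\bigr]\Bigr).
\]
On the right, $v$ occurs only under $J$, whose norm on bounded functions in $|t|<\tau$ is at most $\tau$. Fix a small closed ball around the constant $\bar v$ in the supremum norm. For small $\tau$ the right-hand side is a contraction of this ball, both for holomorphic functions on the disc $|t|<\tau$ and for functions on $\Lambda\cap(-\tau,\tau)$. By uniqueness, $v$ is the restriction of the holomorphic fixed point. Hence $y=\pi+J^rv$ agrees with a real analytic function outside a finite subset of $\Lambda$, and $y$ is regular.
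\end{proof}

\subsection{A necessary and sufficient condition for regularity}
\label{sub:crit}

We first show that a bound at one small scale gives a bound at all smaller scales.

\begin{lemma}\label{lem:eps}
Assume (H1)--(H2) and let $R\ge1$. There are $\tau_R,R'>0$, depending only on $q$, $r$, $L$, $R$ and a bound for $\pi_y$, with the following property. If $y$ is a lattice minimizer, $t_0\in\Lambda$, $|t_0|\le\tau_R$ and $\rho(y,t_0)\le R$, then $|D^ry|\le R'$ on $[t_0]$.
\end{lemma}

\begin{proof}
Put $\tau=|t_0|\le1$. All integrals and norms are taken over $[t_0]$, whose total weight is $\tau$. The function $v=D^ry$ minimizes $\mathcal J(w)=\int L(t,U[w],w)$ over
\[
\mathcal V=\{w\in L^2:\ J^rw(q^jt_0)=J^rv(q^jt_0),\ 0\le j<r\}.
\]
Indeed, replacing $y$ by $\pi_y+J^rw$ on $[t_0]$ changes neither the boundary data nor the other terms of $\mathcal L$. By \eqref{eq:U}, each component of $U[w]-U[w']$ is bounded by $\|w-w'\|_1$. So $U[w]$ stays in a fixed box when $\|w\|_1\le1$, which will hold for every $w$ below once $\tau$ is small. The constants $C_1,\ldots,C_4$ are independent of $R'$ and $\tau$.

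By Lemma~\ref{lem:basic}(2), $\mathcal V$ contains a function $w_0$ with $|w_0|\le C_0R$, and $\mathcal J(w_0)\le C_1\tau$. Let $R'\ge C_0R$. By compactness for pointwise convergence, $\mathcal J$ has a minimizer $\bar w$ on $\{w\in\mathcal V:|w|\le R'\}$. Since $\int\bar w^2\le C_1\tau$, we have $|\bar w|\le C_2$ at the first $r$ points. We require $R'\ge C_2+1$.

The derivative of $\mathcal J$ at $\bar w$ has the form $z\mapsto\int gz$. The terms that come from $U$ are bounded by $C(R')\tau\|z\|_1$. Hence, for $\tau$ small in terms of $R'$,
\[
|g-L_r(t,U[\bar w],\bar w)|\le1 .
\]
In particular $|g|\le C_3$ at the first $r$ points.

Suppose that $\bar w(s)\ge1$ at a later point $s$. Take the function supported at $s$ with integral $1$. By Lemma~\ref{lem:basic}(1)--(2), a correction on the first $r$ points, of $L^1$ norm at most $C_0$, turns it into a direction $z$ tangent to $\mathcal V$. For small $\epsilon>0$ the function $\bar w-\epsilon z$ is a competitor. So $\int gz\le0$, and $g(s)\le C_0C_3$. On the other hand, convexity and (H2) give $\bar wL_r\ge\bar w^2-C_4$ at $s$. Therefore $\bar w(s)\le C_0C_3+C_4+1$. Negative values are treated in the same way.

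Now fix $R'$ as above with $R'\ge C_0C_3+C_4+2$. Then $|\bar w|\le R'-1$, so $\int gz=0$ for all bounded tangent $z$. Truncation and Lemma~\ref{lem:basic}(2) extend this to all tangent $z$.

Take $z=v-\bar w$ and $I=\|z\|_1$. Both $v$ and $\bar w$ have squared $L^2$ norm at most $C_1\tau$, so $I\le2\sqrt{C_1}\,\tau$. For $u$ in the box, (H2) gives
\[
L(t,u,\bar w+z)\ge L(t,u,\bar w)+L_r(t,u,\bar w)z+c\,\frac{z^2}{1+|z|},
\]
where $2c$ is the minimum of $\partial^2L/\partial u_r^2$ there for $|u_r|\le R'+1$. Put $u=U[v]$, expand around $U[\bar w]$, and integrate. The linear terms add up to $\int gz=0$. By Jensen's inequality,
\[
0\ge\mathcal J(v)-\mathcal J(\bar w)\ge\frac{cI^2}{\tau+I}-C(R')I^2 .
\]
For small $\tau$ this forces $I=0$, that is, $v=\bar w$.
\end{proof}

With Theorem~\ref{thm:an} this gives an alternative: either a lattice minimizer is regular, or $\rho(y,q^ne)\to\infty$ for some $e\in E$.

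The action of any one admissible function bounds $\pi_y$ for all lattice minimizers. So we can fix, from the data, integers $n_R\ge r$ with $q^{n_R}(b-a)\le\tau_R$. Let $\Lambda_k=\{q^ne:n<k,\ e\in E\}$, and let $\mathcal L_k$ be the part of $\mathcal L$ over $\Lambda_k$. Put $\rho_k(y)=\max_{e\in E}\rho(y,q^ke)$ and $e_*=\min_{e\in E}|e|$. For $k\ge n_R$ define
\begin{align*}
m_k&=\inf\{\mathcal L[y]:\ y\text{ admissible},\ y=\pi_y\text{ outside }\Lambda_k\},\\
m_{k,R}&=\inf\{\mathcal L_k[y]+e_*q^k\rho_k(y)^2:\ y\text{ admissible},\ \rho_{n_R}(y)\ge R\}.
\end{align*}
Both problems are finite-dimensional: the unknowns are $\pi_y$ and the values of $y$ on $\Lambda_{k+r}$.

\begin{theorem}[Regularity criterion]\label{thm:crit}
Under (H1)--(H2), all lattice minimizers are regular if and only if $m_k<m_{k,R}$ for some integers $R\ge1$ and $k\ge n_R$.
\end{theorem}

\begin{proof}
Let $m$ be the minimum of $\mathcal L$. By (H2) and Lemma~\ref{lem:basic}(1), $\mathcal L\ge\mathcal L_k+e_*q^k\rho_k^2$. If $m_k<m_{k,R}$, then $m<m_{k,R}$, so every minimizer has $\rho_{n_R}<R$. It is regular by Lemma~\ref{lem:eps} and Theorem~\ref{thm:an}.

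Conversely, suppose that all minimizers are regular. We claim that for some $R$ they all satisfy $\rho_{n_R}<R$. Otherwise there are minimizers $y_R$ with $\rho_{n_R}(y_R)\ge R$ for every $R$. A subsequence converges to a minimizer $y$. Since $D^ry$ is bounded, $\rho_{n_S}(y)<S$ for some integer $S$, and the same holds for $y_R$ far along the subsequence. Lemma~\ref{lem:eps} bounds $D^ry_R$ uniformly outside $\Lambda_{n_S}$, and the action bounds it on $\Lambda_{n_S}$. This contradicts $\rho_{n_R}(y_R)\to\infty$, and the claim follows. Fix such an $R$.

Take a minimizer $y$ and replace it by $\pi_y$ outside $\Lambda_k$. Since $(y-\pi_y)/t^r$ is bounded, the integrand stays bounded uniformly in $k$, and it is unchanged on $\Lambda_{k-r}$. Hence $m_k\to m$.

If $m_{k,R}\le m_k$ for all $k\ge n_R$, there are admissible $y_k$ with $\rho_{n_R}(y_k)\ge R$ and
\[
\mathcal L_k[y_k]+e_*q^k\rho_k(y_k)^2\le m+o(1).
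\]
We may take $y_k=\pi_{y_k}$ outside $\Lambda_{k+r}$. Then $\int_\Lambda(D^ry_k)^2$ is bounded, by the construction in Lemma~\ref{lem:basic}(2). A limit point of $(y_k)$ is a minimizer with $\rho_{n_R}\ge R$, which is a contradiction.
\end{proof}

\begin{remark}\label{rem:eff}
Let $L$ be a polynomial, and let its coefficients and all other data be real algebraic numbers. By Tarski's theorem \cite{Tarski}, first-order sentences over the ordered field $\mathbb R$ with algebraic coefficients are decidable. This applies to (H2). The constants in Lemma~\ref{lem:eps} come from bounds for $L$ and its derivatives on explicit boxes, so $n_R$ can be computed. The integral of a polynomial over $[t]$ is a finite sum of geometric series, so $m_k<m_{k,R}$ is also a first-order sentence. Thus a search over $(k,R)$ stops exactly when all lattice minimizers are regular.
\end{remark}

\subsection{A strictly convex null Lagrangian}
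\label{sub:null}

From now on $a=0$ and $\alpha=0$, so that $\pi_y=0$, and $b$ is a power of $q$. Let $\mathbb F\subseteq\mathbb R$ be a field containing $q^{1/3}$. Put
\[
t_n=q^n,\qquad\gamma=r-\tfrac13,\qquad z_n=t_n^{-\gamma}y(t_n),\qquad Z_n=(z_n,\ldots,z_{n+r}).
\]
We call $Z_n$ a \emph{window}, and use the maximum norm for windows. At $t=t_n$ we have $u_i=t^{\gamma-i}\ell_i(Z_n)$, where $\ell_0,\ldots,\ell_r$ are linearly independent linear forms over $\mathbb F$ that do not depend on $n$. With $\nu=\ell_r$,
\[
D^ry=t^{-1/3}\nu(Z_n),\qquad D^{r-1}y=t^{2/3}\mu(Z_n),
\]
where the linear form $\mu$ involves only the first $r$ entries of the window.

Since $(D^{r-1}y)^\sigma=q^{1-r}u_{r-1}$ and $D^{r-1}y=q^{1-r}u_{r-1}+(1-q)tu_r$, a direct computation gives
\begin{equation}\label{eq:null}
D\Bigl[\frac{(D^{r-1}y)^2}{t}\Bigr]=u_r^2-\frac1q\Bigl(\frac{q^{1-r}u_{r-1}}t-qu_r\Bigr)^2=t^{-2/3}Q(Z_n),
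\end{equation}
where $Q=\nu^2-(\mu-\nu)^2/q$. The middle expression has second derivative $2(1-q)>0$ in $u_r$. Nevertheless its integral depends only on the boundary data, because $(D^{r-1}y(t))^2/t\le\int_{[t]}(D^ry)^2\to0$. Note also that $Q>0$ implies $\mu\nu\ne0$.

Expression \eqref{eq:null} is singular at $t=0$. To imitate it by a polynomial we use the variables
\[
\xi_i=u_iu_r^{3(r-i)-1}\quad(0\le i<r),\qquad\xi_r=tu_r^3 .
\]
At $t=t_n$ the powers of $t$ cancel, so $\xi=\Xi(Z_n)$ for a polynomial map $\Xi$ over $\mathbb F$. It is an analytic diffeomorphism from $\{\nu\ne0\}$ onto $\{\xi_r\ne0\}$.

We look for a Lagrangian of the form $L=u_r^2G(t,\xi)$. Let $s\cdot\xi$ be the point obtained from $\xi$ when $u_r$ is multiplied by $s$. Each coordinate is then multiplied by a power of $s$ with exponent between $2$ and $3r$. Define
\[
\mathcal DG(\xi)=\frac{d^2}{ds^2}\Big|_{s=1}s^2G(s\cdot\xi),\qquad
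\mathcal D^{-1}G(\xi)=\int_0^1(1-s)G(s\cdot\xi)\,ds .
\]
These operators are inverse to each other on $C^\infty(\mathbb R^{r+1})$, and they multiply monomials by rational numbers. We have $\partial^2L/\partial u_r^2=\mathcal DG$, and by \eqref{eq:null}
\begin{equation}\label{eq:excess}
\mathcal L[y]=\mathrm{const}+(1-q)\sum_{t_n\le b}t_n^{1/3}\mathcal E(t_n,Z_n),\qquad
\mathcal E(t,Z)=\nu^2G(t,\Xi(Z))-Q(Z).
\end{equation}
The next lemma shows that convexity hardly restricts the excess $\mathcal E$ near windows with $Q>0$.

\begin{lemma}\label{lem:real}
Let $\mathcal P\subset\mathbb F^{r+1}$ be a finite set on which $Q>0$, and let $\kappa\ge2$ be even. For $X\in\mathcal P$ let $W_X\in\mathbb F[t,Z]$ be nonnegative, with $W_X(0,X)=0$. Then there are $G\in\mathbb F[t,\xi]$ and $\varepsilon,C>0$ with the following property. For every sufficiently small $\vartheta>0$ there are $c,b_0>0$ such that, for $0\le t\le b_0$:
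\begin{enumerate}
\item $\mathcal DG\ge c$ everywhere, and hence $G\ge c/2$;
\item $0\le\mathcal E(t,Z)-\varepsilon W_X(t,Z)\le C|Z-X|^\kappa$ if $X\in\mathcal P$ and $|Z-X|<\vartheta$;
\item $\mathcal E(t,Z)\ge c\,\mu(Z)^2$ if $\operatorname{dist}(Z,\mathcal P)\ge\vartheta$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\{\nu\neq0\}$ we have $Q=\nu^2\,G_0\circ\Xi$, where
\[
G_0=1-\frac1q\Bigl(\frac{q^{1-r}\xi_{r-1}}{\xi_r}-q\Bigr)^2\le1,\qquad\mathcal DG_0=2(1-q).
\]
Near $\Xi(X)$ define $f_X$ by
\[
\nu^2f_X(t,\Xi(Z))=W_X(t,Z)+\sum_{j=0}^r(z_j-x_j)^\kappa ,
\]
where $z_j$ and $x_j$ are the entries of $Z$ and $X$. Then $f_X$ is a polynomial in $t$. Its coefficients are analytic in $\xi$, with Taylor coefficients at $\Xi(X)$ in $\mathbb F$.

\emph{A smooth model at $t=0$.} Choose a smooth $f$ that equals $f_X(0,\cdot)$ near each $\Xi(X)$, is positive off $\Xi(\mathcal P)$, and equals $1$ outside a compact set. It is bounded below by a positive multiple of $\min\{1,\operatorname{dist}(\xi,\Xi(\mathcal P))^\kappa\}$. Fix a rational $\varepsilon>0$ so small that $G_1=G_0+\varepsilon f$ satisfies $G_1\le2$ and $\mathcal DG_1\ge1-q$.

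Let $\psi\ge0$ be smooth and compactly supported on $\mathbb R^2$, and equal to $1$ near the origin. For $\varrho>0$ put
\[
G_2=\mathcal D^{-1}\bigl[\varrho+8\psi(\xi_{r-1}/\varrho,\xi_r/\varrho)\bigr].
\]
Then $G_2>0$, $\mathcal DG_2\ge\varrho$, and $G_2\ge4$ near $\{\xi_{r-1}=\xi_r=0\}$. Where $\xi_r\neq0$, $G_2$ tends to $0$ with $\varrho$. Since $G_1>0$ on $\Xi(\mathcal P)$, we can fix $\varrho$ so that $G_2<G_1/2$ near $\Xi(\mathcal P)$.

Let $\phi$ be the convolution of $\max\{1,s\}$ with an even mollifier supported in $[-\frac12,\frac12]$, and put $\Phi(x,x')=x'\phi(x/x')$ for $x'>0$. The function $\Phi$ is smooth, convex and homogeneous of degree one. It is at least $\max\{x,x'\}$, with equality unless $\frac12<x/x'<\frac32$. Its partial derivatives are nonnegative, and by Euler's identity their sum is at least $\frac23$.

Put $G_3=\Phi(G_1,G_2)$. Near $\{\xi_r=0\}$ we have $G_3=G_2$. Indeed, $G_1\to-\infty$ at the points of this hyperplane with $\xi_{r-1}\ne0$, and $G_1\le2\le G_2/2$ near the others. So $G_3$ extends smoothly to $\mathbb R^{r+1}$. Moreover $G_3\ge G_1$, with equality near $\Xi(\mathcal P)$. Finally, differentiating
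\[
s^2G_3(s\cdot\xi)=\Phi\bigl(s^2G_1(s\cdot\xi),s^2G_2(s\cdot\xi)\bigr)
\]
twice gives $\mathcal DG_3\ge\frac23\min\{1-q,\varrho\}$.

\emph{A polynomial at $t=0$.} Fix a degree $d$ and a linear Hermite interpolation operator over $\mathbb F$ that realizes arbitrary $\kappa$-jets on $\Xi(\mathcal P)$ by polynomials of degree at most $d$. Let $|\xi|$ be the Euclidean norm, and take an integer $B$ with $|\xi|<B/2$ on $\Xi(\mathcal P)$. Put
\[
G_4=P+P_0+\mathcal D^{-1}\bigl[(|\xi|/B)^{2n}\bigr].
\]
Here $P$ is a rational polynomial close to $G_3$ in $C^{\kappa+1}(\{|\xi|\le3B\})$, the integer $n>d$ is large in terms of $P$, and $P_0$ is the interpolant that makes the $\kappa$-jets of $G_4$ and $G_3$ agree on $\Xi(\mathcal P)$. Thus $G_4\in\mathbb F[\xi]$. The last term is nonnegative and tends to zero in $C^{\kappa+1}(\{|\xi|\le B/2\})$ as $n\to\infty$. Hence $P_0$ is as small as we wish.

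For $|\xi|\le3B$ the function $\mathcal D(P+P_0)$ is positive. For $|\xi|\ge3B$ its absolute value is at most $\frac12(|\xi|/B)^{2n}$. So $\mathcal DG_4$ is positive, and everywhere
\[
\mathcal DG_4\ge\tfrac12(|\xi|/B)^{2n},\qquad G_4\ge\frac{(|\xi|/B)^{2n}}{2(6rn+1)(6rn+2)} .
\]
For $|\xi|\ge3B$ this gives $G_4\ge2$, so $G_4-G_0\ge G_4/2$.

For $|\xi|\le3B$ we have $G_4\ge G_3-\varepsilon f/2\ge G_0+\varepsilon f/2$. In $|\xi|\le B/2$ this holds because $G_4-G_3$ is small in $C^{\kappa+1}$ and has zero $\kappa$-jets on $\Xi(\mathcal P)$. In the remaining shell it holds because $f$ has a positive minimum there.

We conclude that $\mathcal DG_4$ is bounded below by a positive multiple of $(1+|\xi|)^{2n}$. Outside any neighborhood of $\Xi(\mathcal P)$, so is $G_4-G_0$.

\emph{The dependence on $t$.} Put $G=G_4+\sum_{i\ge1}t^iP_i(\xi)$, where $P_i$ interpolates the $\kappa$-jets of the coefficients of $t^i$ in the functions $\varepsilon f_X$. The sum is finite. Uniformly for $0\le t\le1$ and $Z$ near $X$,
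\[
\mathcal E(t,Z)=\varepsilon W_X(t,Z)+\varepsilon\sum_j(z_j-x_j)^\kappa+O(|Z-X|^{\kappa+1}).
\]
This gives (2) for small $\vartheta$.

Both $G-G_4$ and $\mathcal D(G-G_4)$ are $O(t(1+|\xi|)^d)$. For small $b_0$ we therefore obtain (1), and also $\mathcal E\ge c\nu^2$ when $\operatorname{dist}(Z,\mathcal P)\ge\vartheta$. Since $G>0$, we have in addition $\mathcal E\ge(\mu-\nu)^2/q-\nu^2$. The last two inequalities give (3), with a smaller $c$.
\end{proof}

\subsection{Regularity and the halting problem}
\label{sub:und}

We need an increasing version of Conway's coding \cite{Conway}.

\begin{lemma}\label{lem:conway}
Let $K\subseteq\mathbb N_0$ be recursively enumerable. There are integers $M\ge2$ and $A_k\ge2M$, $k\in\mathbb Z/M\mathbb Z$, and a set $H\subseteq\mathbb Z/M\mathbb Z$ with the following properties. The map $g(n)=A_nn/M$, with the index taken modulo $M$, sends $\mathbb N$ to $\mathbb N$. There are arbitrarily large integers $N_0$ such that, for all $j$, the $g$-orbit of $2^jN_0$ meets $H$ modulo $M$ if and only if $j\in K$.
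\end{lemma}

\begin{proof}
By \cite{Minsky}, $K$ is the set of inputs on which some register machine halts. Each labelled instruction either halts, or increments a register and jumps, or tests a register, decrements it if it is positive, and jumps according to the outcome.

Attach distinct primes to the labels and the registers, with $2$ for the input register. Let $M$ be their product, and let $p>2M$ be a prime. Code a configuration by the prime of its label, times the register primes raised to their contents, times any power of $p$. One step of the machine multiplies the code $n$ by a fraction that depends only on $n$ modulo $M$, and whose denominator divides $\gcd(n,M)$. Let $A_n/M$ be $p$ times this fraction. Let $H$ consist of the residues divisible by the prime of a halting label. On $H$, and on residues that code no configuration, put $A_n=pM$. For $N_0$ take the prime of the initial label times any power of $p$.
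\end{proof}

\begin{theorem}[Undecidability of regularity]\label{thm:main}
Let $q\in(0,1)$ and $\omega>0$ be algebraic, $\mathbb F=\mathbb Q(q^{1/3},\omega)$ and $r\ge1$. Let $K\subseteq\mathbb N_0$ be recursively enumerable. Put $a=\omega_0$, $b=\omega_0+1$ and $\alpha=0$. There are a polynomial $L$ over $\mathbb F$, with $L\ge u_r^2$ and $\partial^2L/\partial u_r^2\ge2$ on $[a,b]\times\mathbb R^{r+1}$, vectors $\beta',\beta''\in\mathbb F^r$, an integer $h\ge1$ and a constant $c>0$, such that the following holds for the boundary values
\[
\beta=\beta'+q^{h2^j}\beta'',\qquad j\in\mathbb N_0 .
\]
\begin{enumerate}
\item If $j\in K$, every lattice minimizer is regular. In particular, \eqref{P} has a solution.
\item If $j\notin K$, every lattice minimizer satisfies $|D^r_{q,\omega}[y](t)|\ge c\,(t-\omega_0)^{-1/3}$ on the lattice. Problem \eqref{P} has no solution, although its infimum equals the lattice minimum.
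\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to find $L$ on some interval $[0,q^{n_0}]$, with positive constants in the two lower bounds. A dilation and a translation of $t$, and multiplication of $L$ by an integer, then give the statement. Take $M$, $A_k$, $H$ and $g$ from Lemma~\ref{lem:conway}, and put
\[
A=\max_kA_k\ge4,\qquad\kappa=2A^2,\qquad\lambda=q^{1-M}>1 .
\]

\emph{Step 1: a finite graph.} By \eqref{eq:null}, $Q(Z_n)>0$ means that $(D^{r-1}y)^2/t$ is larger at $t_n$ than at $t_{n+1}$. This holds for $y=t^\gamma$. So there is an open interval $\mathcal O\subset(0,\infty)$ around $1$ such that $Q>0$ on $\mathcal O^{r+1}$.

Let $y^{(m)}=J^{r-1}[\mathbf 1_{\{t\ge t_m\}}D^{r-1}t^\gamma]$. Its normalized values $z_n$ are positive for $n\le m$ and vanish for $n>m$, and $Q(Z_n)>0$ for $n\le m$. For fixed $n$, $z_n\to1$ as $m\to\infty$. Take $m\ge r$ large and perturb $z_1,\ldots,z_m$ slightly. We obtain distinct positive rationals $\zeta_1,\ldots,\zeta_m$ such that $\zeta_1,\ldots,\zeta_r\in\mathcal O$, and such that $Q>0$ on every nonzero window of the sequence $\zeta_1,\ldots,\zeta_m,0,0,\ldots$

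Choose further distinct rationals $s_{k,\iota}\in\mathcal O$, for $k\in\mathbb Z/M\mathbb Z$ and $\iota\in\{0,1\}$. The numbers $s_{k,\iota}$, $\zeta_i$ and $0$ are the vertices of a directed graph. Its edges, each with a cost depending on $(\tau,\delta,\delta')$, are:
\[
\begin{array}{lll}
\text{wait:}&s_{k,\iota}\to s_{k+1,\iota},&(\delta'-\lambda\delta)^2;\\[2pt]
\text{reset:}&s_{k,\iota}\to s_{k+1,1-\iota}\ \ (k\notin H),&(\delta-\tau)^2+(\delta'-\lambda\tau^{A_k-M+1})^2;\\[2pt]
\text{stop:}&s_{k,\iota}\to\zeta_1\ \ (k\in H),&(\delta-\tau)^2+(\delta')^2;\\[2pt]
\text{exit:}&\zeta_i\to\zeta_{i+1},\ \ \zeta_m\to0,\ \ 0\to0,&(\delta')^2 .
\end{array}
\]

Let $\mathcal P$ be the set of paths $X=(x_0,\ldots,x_r)$ with $x_0\ne0$. By construction $Q>0$ on $\mathcal P$. Let $W_X(t,Z)$ be the cost of the last edge of $X$, evaluated at
\[
\tau=q^{r-1}t,\qquad\delta=z_{r-1}-x_{r-1},\qquad\delta'=z_r-x_r .
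\]
Take $L=u_r^2G$ from Lemma~\ref{lem:real}. Fix $\vartheta<\frac12$ so small that the lemma applies, that distinct vertices are more than $2\vartheta$ apart, and that $|\mu|$ and $|\nu|$ have a positive lower bound within distance $\vartheta$ of $\mathcal P$. Then fix $b=q^{n_0}\le\min\{1,b_0\}$. We have $\mathcal E\ge0$ and $\mathcal E(t,0)=0$. By \eqref{eq:excess}, lattice minimizers minimize
\[
\sum_{n\ge n_0+r}e_n,\qquad e_n=t_{n-r}^{1/3}\,\mathcal E(t_{n-r},z_{n-r},\ldots,z_n)\ge0 .
\]

\emph{Step 2: the model trajectory.} Let $N=2^jN_0$, with $N_0$ large in terms of everything chosen so far. Below, constants do not depend on $N$ or on the stage of the induction, and $o(1)$ refers to $N\to\infty$ with the same uniformity.Put $T_{-1}=n_0-1$, $T_0=N$ and $T_{i+1}=g(T_i)\ge2T_i$. Let $T_*$ be the first $T_i$, $i\ge0$, with residue in $H$, and $T_*=\infty$ if there is none. So $T_*<\infty$ if and only if $j\in K$.

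Let $(x_n)_{n\ge n_0}$ be the path that starts at $s_{n_0,0}$, leaves each time $T_i<T_*$ by a reset edge, leaves $T_*$ by the stop edge, and waits at all other times before $T_*$. Put $z_n^*=x_n+\delta_n^*$, where
\[
\delta_n^*=\lambda^nt_{T_i}^M\quad\text{if }T_{i-1}<n\le T_i\le T_*,\qquad\delta_n^*=0\quad\text{if }n>T_* .
\]
The offset $\delta^*$ acts as a timer: it grows geometrically, and meets $t_n$ exactly at the times $T_i$. Indeed, for $T=T_i\le T_*$,
\[
\delta^*_T=t_T,\qquad\text{and}\qquad\delta^*_{T+1}=\lambda t_T^{A_T-M+1}\quad\text{if }T<T_* .
\]
Thus all edge costs vanish along $z^*$, and $0\le\delta^*_n\le t_{T_i}$ for $n>T_{i-1}$. Since $z^*$ is bounded, it defines a function in $\mathcal X^r$ with $\pi=0$. By Lemma~\ref{lem:real}(2),
\begin{equation}\label{eq:model}
\sum_ne_n(z^*)\le Ct_N^\kappa .
\end{equation}

As boundary data we prescribe $z_n=z_n^*=s_{n,0}+\lambda^nq^{MN}$ for $n_0\le n<n_0+r$. They have the required form, with $h=MN_0$.

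\emph{Step 3: every minimizer follows the model path.} Let $z$ come from a lattice minimizer $y$. For $T=T_i\le T_*$ put $n_1=T_{i-1}+1$ if $i\ge1$, and $n_1=n_0+r-1$ if $i=0$. We prove by induction on $i$ that
\begin{equation}\label{eq:ind}
|z_n-x_n|<\vartheta\ \ (n\le n_1),\qquad
\Bigl|\frac{z_{n_1}-x_{n_1}}{\delta_{n_1}^*}-1\Bigr|\le t_N,\qquad
\sum_{n>n_1}e_n\le t_T^{2A+4}.
\end{equation}
For $i=0$ this follows from the boundary data and \eqref{eq:model}.

Assume \eqref{eq:ind}. For $n_1<n\le2T$, the window ending at $n$ has $\mathcal E\le t_T^{2A+3}$. Suppose that its first $r$ entries are within $\vartheta$ of a path that starts at a nonzero vertex. That path extends to an element of $\mathcal P$, so $|\mu|$ is bounded below on the window. By Lemma~\ref{lem:real}(3), the whole window is within $\vartheta$ of some $X\in\mathcal P$, and $X$ extends the given path. By Lemma~\ref{lem:real}(2),
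\begin{equation}\label{eq:prec}
\text{the cost of the last edge is at most }t_T^{2A+2}.
\end{equation}
Hence $z$ continues to follow some path of the graph, with \eqref{eq:prec} at each step, until time $2T$ or until $r$ zeros have occurred. Let $\delta_n$ be the offset of $z_n$ from this path.

As long as the path waits, \eqref{eq:prec} gives $|\lambda^{-n}\delta_n-\lambda^{1-n}\delta_{n-1}|\le\lambda^{-n}t_T^{A+1}$. Summing, and using \eqref{eq:ind} and $A\ge M$, we find
\begin{equation}\label{eq:timer}
\delta_n=(1+o(1))\,\lambda^nt_T^M=(1+o(1))\,q^{M(T-n)}\,t_n .
\end{equation}
Since $\lambda^{2T}t_T^M=t_T^{2-M}\ge1$ and $|\delta_n|<\frac12$, the path cannot wait until time $2T$. So it first leaves some time $n\in[n_1,2T)$ by a reset or stop edge. There \eqref{eq:prec} gives $|\delta_n-t_n|\le t_T^{A+1}=o(1)\,t_n$. By \eqref{eq:timer}, $q^{M(T-n)}=1+o(1)$, and so $n=T$. The residue of $T$ determines which of the two edges is available. Therefore the path agrees with $(x_n)$ up to time $T+1$.

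Suppose that $T<T_*$. By \eqref{eq:prec},
\[
|\delta_{T+1}-\delta^*_{T+1}|\le t_T^{A+1}\le t_N\delta_{T+1}^* .
\]
We now have the first two assertions of \eqref{eq:ind} for $i+1$.

For the third, let $\tilde z_n=z_n$ for $n\le T$ and $\tilde z_n=z_n^*$ for $n>T$. The terms $e_n$ with $n\le T$ are unchanged. By \eqref{eq:timer}, the offsets of $\tilde z$ at all times $n>T-r$ are at most $2t_T$ in absolute value. The cost of the reset edge for $\tilde z$ is $(\delta_T-t_T)^2$, which does not exceed its cost for $z$. All later edge costs of $\tilde z$ vanish. By Lemma~\ref{lem:real}(2),
\[
e_{T+1}(\tilde z)\le e_{T+1}(z)+Ct_T^\kappa,\qquad\sum_{n>T+1}e_n(\tilde z)\le Ct_T^\kappa .
\]
Since $z$ is a minimizer,
\[
\sum_{n>T+1}e_n(z)\le2Ct_T^\kappa\le t_{g(T)}^{2A+4}.
\]
The last inequality holds because $(2A+4)g(T)\le(A^2+2A)T$ and $\kappa>A^2+2A$. The induction is complete.

\emph{Step 4: the case $j\in K$.} Apply Step~3 with $T=T_*$. After time $T$ the path is forced to be $\zeta_1,\ldots,\zeta_m$ followed by $r$ zeros, and $T+m+r\le2T$. At these zeros \eqref{eq:prec} gives $|z_n|\le t_T^{A+1}$. Hence
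\[
\rho(y,t_{T+m+1})\le t_{T+m+1}^{-1/3}\,t_T^{A+1}\le1 .
\]
Since $\pi_y=0$, the number $\tau_1$ of Lemma~\ref{lem:eps} does not depend on $N$, and we may assume $t_N\le\tau_1$. That lemma shows that $D^ry$ is bounded. By Theorem~\ref{thm:an}, $y$ is regular.

\emph{Step 5: the case $j\notin K$.} Now every window of $z$ is within $\vartheta$ of $\mathcal P$. So $|D^ry(t_n)|=t_n^{-1/3}|\nu(Z_n)|\ge c\,t_n^{-1/3}$ for all $n\ge n_0$.

Replace $z_n$ by $0$ for $n>k$. For large $k$ this gives a regular admissible function, whose windows are bounded uniformly in $k$. Since $L=t^{-2/3}\nu^2G(t,\Xi(Z))$, its action differs from $\mathcal L[y]$ by $O(t_k^{1/3})$. Thus the infimum in \eqref{P} equals the lattice minimum. A solution of \eqref{P} would then restrict to a lattice minimizer with bounded $D^ry$, and there is none.
\end{proof}

\begin{corollary}\label{cor:complete}
Fix $r\ge1$ and algebraic $q\in(0,1)$ and $\omega>0$. Consider the problems \eqref{P} with $\omega_0\in[a,b]$, a polynomial Lagrangian satisfying (H2), and real algebraic coefficients and data.
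\begin{enumerate}
\item The set of problems all of whose lattice minimizers are regular is recursively enumerable, and many-one equivalent to the halting problem.
\item It is undecidable whether \eqref{P} has a solution or, equivalently, a regular solution.
\item No total computable function of the data bounds $\sup_\Lambda|D^ry|$ for the lattice minimizers of all the problems in (1).
\end{enumerate}
\end{corollary}

\begin{proof}
Take $K$ to be the halting set in Theorem~\ref{thm:main}. Then (1) follows from Remark~\ref{rem:eff}, and (2) from Theorem~\ref{thm:an}. For $j\in K$, Steps 3 and 4 give $\sup_\Lambda|D^ry|\ge c\,q^{-T_*/3}$. A computable bound for this supremum would give one for $T_*$, and would decide $K$.
\end{proof}

\subsection{An Example}
\label{sub:example}

Let $r=1$, $q=\frac18$ and $\omega=\frac78$, so that $\omega_0=1$ and $\mathbb F=\mathbb Q$. For $y=(t-1)^{2/3}$ one finds $\mu=1$, $\nu=\frac67$ and $Q=\frac47>0$. The minimizers of Theorem~\ref{thm:main} stay comparable to this cusp for as long as the machine runs.

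Let $K$ be the set of $j$ for which the $3n+1$ iteration started at $j+1$ reaches $1$. This set is recursively enumerable. We obtain a rational polynomial $L$, uniformly convex in its last variable for $1\le t\le2$, rational numbers $\beta',\beta''$ and an integer $h$ with the following property. The Collatz conjecture is true if and only if, for every $j\in\mathbb N_0$, the problem
\[
\int_1^2L\bigl(t,y^\sigma(t),D_{q,\omega}[y](t)\bigr)\,d_{q,\omega}t\longrightarrow\min,\qquad
y(1)=0,\quad y(2)=\beta'+8^{-h2^j}\beta'',
\]
has a $C^\infty$ minimizer in $\mathcal Y^1$.

Our Lagrangians use their explicit dependence on $t$ as a clock. In the classical first-order theory, autonomy together with convexity and coercivity forces minimizers to be Lipschitz \cite{CV85}. We do not know whether Corollary~\ref{cor:complete} remains true for autonomous Lagrangians.

\end{document}
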